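# Cesàro Mean Iterations Can Diverge For Nonexpansive Mappings Whose Orbits All Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Li and Cui stated strong convergence theorems for an explicit and an implicit Cesàro mean iteration in reflexive, strictly convex spaces with uniformly Gâteaux differentiable norm. We show that Fréchet differentiability is not enough, and that the failure can be caused by the averaging alone. We construct a reflexive, locally uniformly convex space with Fréchet differentiable norm in which, for every choice of parameters allowed by their theorem, the explicit iteration diverges for some nonexpansive self-mapping of a ball. All orbits and all approximate fixed point sequences of this mapping converge in norm to its fixed point. If the viscosity parameters are at least $c/n$, the space can be a renorming of $\ell_2$ and the mapping can satisfy a linear error bound. The implicit iteration with parameters $t_n\to0$ converges for all nonexpansive mappings of bounded closed convex sets with these two convergence properties if and only if $nt_n\to0$.

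## 1 Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Banach space $X$, and $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$. Its Cesàro means are $T_n=\frac1{n+1}\sum_{j=0}^nT^j$. Given a contraction $f:C\to C$, we consider the explicit iteration

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_nx_n,\qquad n\ge0,\tag{1}$$

with $\alpha_n,\beta_n,\gamma_n\in[0,1]$, and the implicit iteration

$$z_n=t_nf(z_n)+(1-t_n)T_nz_n,\qquad t_n\in(0,1),\quad t_n\to0.\tag{2}$$

In 1997, Shimizu and Takahashi [13] proved strong convergence of (1) in Hilbert space for constant $f$, $\beta_n=0$, and $\alpha_n$ as in (ii) below. In 2002, Xu [18] treated uniformly convex and uniformly smooth spaces. In 2007, Song and Chen [14] allowed general $f$ in uniformly convex spaces with weakly sequentially continuous duality mapping. In all these spaces one has Bruck's theorem [6] that $\|T_nx-TT_nx\|\to0$ uniformly on $C$.

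In 2009, Yang, Li and Cui [19] dispensed with uniform convexity. They assumed that $X$ is reflexive and strictly convex with uniformly Gâteaux differentiable norm, that $T$ has a fixed point, and that $T$ has *property (A)*: $\|T_nx-TT_nx\|\to0$ for each $x\in C$. Their theorems assert strong convergence of (2), and of (1) under the conditions

(i) $\alpha_n+\beta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$.

The closest negative result known to us is due to Suzuki [15], who found a nonexpansive semigroup whose time averages converge to a point that is not fixed. Recently, Bauschke and Tung [2] gave a firmly nonexpansive mapping in Hilbert space whose Cesàro means do not converge strongly. In both examples the orbit itself fails to converge in norm.

We study mappings for which nothing of this kind happens. Call $T$ *tame* if it has a fixed point $p$ such that

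(T1) $T^nx\to p$ for every $x\in C$;

(T2) $w_k\to p$ for every sequence $\{w_k\}\subset C$ with $\|w_k-Tw_k\|\to0$.

Condition (T1) implies property (A), and (T2) is well-posedness in the sense of De Blasi and Myjak [8]. For a tame mapping in any Banach space, the Picard and Browder approximations converge. So does the Krasnoselskii iteration, by Ishikawa's theorem [9]. Under (i)–(iii), so does (1) with $T$ in place of $T_n$ (see Section 2).

Our aim is to show that the Cesàro means can destroy this convergence. For **every** choice of parameters satisfying (i)–(iii), iteration (1) diverges for some tame mapping in one fixed reflexive, locally uniformly convex space with Fréchet differentiable norm (Theorem 9). The result also covers $\beta_n=0$, and hence the schemes of [13, 14, 18]. For the usual parameters, the space can be isomorphic to $\ell_2$ (Theorem 7). For (2), the exact condition for convergence for all tame mappings is $nt_n\to0$ (Theorem 6). Under (i)–(iii), no example as in Theorem 9 exists if the norm is uniformly convex or uniformly Gâteaux differentiable (Remark 10).

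Several tools come from earlier work. The positive part of Theorem 6 quantifies an argument of Kirk [10]. Recursive transport distances were used to find worst cases for Mann iterations by Baillon and Bruck [1], Bravo and Cominetti [4], and Bravo, Champion and Cominetti [3]. The interpretation of such recursions by two random particles appears in [4, 7], and recursively defined Kantorovich spaces appear in [5]. Lemma 8 adapts these ideas to Cesàro means.

## 2 Preliminaries

All convergence is in norm. A norm is *locally uniformly convex* if $\|x\|=\|x_k\|=1$ and $\|x+x_k\|\to2$ imply $x_k\to x$. Such a norm is strictly convex, and an $\ell_2$-sum of locally uniformly convex spaces is locally uniformly convex [11]. We write $\mathbb R\oplus_1E$ for $\mathbb R\times E$ with the norm $|s|+\|y\|$, and $s^\pm=\max\{\pm s,0\}$.

LEMMA 1. [16] Let $\{x_n\}$ and $\{y_n\}$ be bounded sequences in a Banach space with $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$, where $\{\beta_n\}\subset[0,1]$ satisfies (iii). If $\limsup(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|y_n-x_n\|\to0$.

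Iteration (1) with $T$ in place of $T_n$ has this form with $\|y_n-Tx_n\|\to0$. Under (i)–(iii) it therefore satisfies $\|x_n-Tx_n\|\to0$, and it converges when $T$ is tame.

The next lemma describes the Arens–Eells norm.

LEMMA 2. [17, Chapter 3] Let $M$ be a normed space. Let $\mathcal F(M)$ be the vector space spanned by symbols $\iota(a)$, $a\in M$, where $\iota(0)=0$ and the other symbols are linearly independent. There is a unique norm on $\mathcal F(M)$ such that

$$\|\mathbb E\,\iota(R)-\mathbb E\,\iota(R')\|=\min\mathbb E\|R-R'\|$$

for all finitely valued random elements $R,R'$ of $M$. The minimum is over all couplings of their laws.

LEMMA 3. [12] A nonexpansive mapping from a subset of a metric space into $\ell_\infty^d$ has a nonexpansive extension to the whole space.

## 3 Main Results

Our examples are assembled from finite dimensional pieces. A *block* consists of a finite dimensional normed space $E$, a nonexpansive mapping $V:\mathbb R\oplus_1E\to E$ with $V(0,0)=0$, and an open interval $I\subset(0,1)$ with $\inf I>0$. Put

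$$Wy=V(0,y),\qquad g(\xi)=\operatorname{dist}(\xi,\mathbb R\setminus I).$$

The block has *defect at most* $\eta$ if

$$\|y\|\le2\|y-Wy\|+\eta\qquad(y\in E).\tag{3}$$

A block defines a nonexpansive mapping $B(\xi,y)=(0,V(g(\xi),y))$ of $\mathbb R\oplus_1E$, and

$$B^j(\xi,y)=(0,W^{j-1}V(g(\xi),y))\qquad(j\ge1).$$

Run (1) or (2) for $B$, with $f\equiv(1,0)$ and $x_0=(1,0)$. The $E$-component of the $n$th term is called the *output at time $n$*.

LEMMA 4. For every countable family $\mathcal E$ of finite dimensional normed spaces there are a Banach space $X$, a closed ball $C\subset X$ centred at $0$, and $u\in C$ with the following properties.

(a) $X$ is isomorphic to an $\ell_2$-sum of members of $\mathcal E$, and so is reflexive. Its norm is locally uniformly convex and Fréchet differentiable away from $0$.

(b) Fix one of the iterations (1), (2) and its parameters. Suppose there is $c>0$ such that, for each $\varepsilon\in(0,1)$, some block with $E\in\mathcal E$, $I\subset(0,\varepsilon)$ and defect at most $\varepsilon$ has an output of norm greater than $c$. Then there is a tame $T:C\to C$ with fixed point $0$ for which the iteration with $f\equiv u$ and $x_0=u$ diverges.

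(c) If the blocks in (b) have defect $0$, then also $\|x\|\le9\|x-Tx\|$ on $C$.

PROOF. (a) List the pairs $(E,1-1/k)$, with $E\in\mathcal E$ and $k\ge4$, as $(E_r,q_r)$, repeating each infinitely often. Define $\delta_r>0$ by $(1+\delta_r)^3=q_r^{-2}$. Choose a smooth, strictly convex norm $|\cdot|_r$ on $E_r$ with

$$\|y\|_{E_r}\le|y|_r\le(1+\delta_r)\|y\|_{E_r}.$$

For $x=(\xi,(y_r))$ in $X=\mathbb R\times(\bigoplus E_r)_{\ell_2}$, put

$$\Phi(x)=\xi^2+\sum_r|y_r|_r^2+\Big(4\xi^2+\Big(\sum_r\delta_r|y_r|_r^2\Big)^2\Big)^{1/2}.$$

This function is even, convex, and Lipschitz on bounded sets. Give $X$ the equivalent norm whose unit ball is $\{\Phi\le1\}$.

The duality mappings of the norms $|\cdot|_r$ are continuous and preserve norms, so both sums in $\Phi$ are $C^1$ functions. The expression under the root vanishes only at $0$. Thus $\Phi$ is $C^1$ away from $0$. Since $\Phi'(x)x\ge1$ when $\Phi(x)=1$, the implicit function theorem shows that the norm is $C^1$ away from $0$.

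Suppose that $\|x\|=\|x_k\|=1$ and $\|x+x_k\|\to2$. Then

$$\tfrac12\Phi(x)+\tfrac12\Phi(x_k)-\Phi\big(\tfrac12(x+x_k)\big)\to0.$$

By convexity of the root term, the same holds for $\xi^2+\sum|y_r|_r^2$ in place of $\Phi$. This is the square of an equivalent locally uniformly convex norm, so $x_k\to x$.

Put $u=(1,0)$, so that $\|u\|=1+\sqrt2$, and let $C$ be the ball of radius $3$. If $\Phi(x)\le1$, then $\sum|y_r|_r^2\le(1-|\xi|)^2$. Also $\Phi(0,(y_r))=\sum(1+\delta_r)|y_r|_r^2$. Hence

$$\|(\xi,(y_r))\|\ge|\xi|+\Big(\sum_r\|y_r\|_{E_r}^2\Big)^{1/2},\qquad
\|(0,(y_r))\|^2\le\sum_rq_r^{-2}\|y_r\|_{E_r}^2.\tag{4}$$

(b), (c) Choose blocks successively so that the $k$th has defect at most $2^{-k}$, an output of norm greater than $c$, and an interval lying to the left of all previous intervals.

If $V$ is replaced by $qV$, then the output at a fixed time tends to the original output as $q\uparrow1$. For (1) this follows by finite induction. For (2) it follows because $z_n$ is the fixed point of a contraction with constant $1-t_n$. We can therefore assign the blocks to distinct indices $r$, so that the block $(E_r,V_r,I_r)$ still has an output of norm greater than $c$ after $V_r$ is replaced by $q_rV_r$. For unused indices put $V_r=0$ and $g_r=0$. Then each $W_r=V_r(0,\cdot)$ satisfies (3) with a constant $\eta_r$, and $\sum\eta_r^2<\infty$.

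Define

$$T(\xi,(y_r))=\big(0,(q_rV_r(g_r(\xi),y_r))_r\big).$$

The intervals are disjoint, so $\sum_r|g_r(\xi)-g_r(\xi')|\le|\xi-\xi'|$. By (4),

$$\|Tx-Tx'\|\le\Big(\sum_r\big(|g_r(\xi)-g_r(\xi')|+\|y_r-y_r'\|_{E_r}\big)^2\Big)^{1/2}\le\|x-x'\|.$$

Since $T0=0$, we have $T(C)\subset C$. The $r$th component of $T^{n+1}x$ has norm at most $q_r^n\|(Tx)_r\|_{E_r}$. Dominated convergence gives (T1).

Put $d_r=\|y_r-q_rW_ry_r\|_{E_r}$. Then $d_r\le\|y_r-(Tx)_r\|_{E_r}+g_r(\xi)$. By (4), both $|\xi|$ and $(\sum d_r^2)^{1/2}$ are at most $\|x-Tx\|$. From $\|W_ry_r\|\le\|y_r\|$, (3) and $q_r\ge3/4$ we obtain

$$\|y_r\|_{E_r}\le\frac{d_r}{1-q_r},\qquad\|y_r\|_{E_r}\le4d_r+2\eta_r.$$

Using the first bound for finitely many $r$ and the second for the others proves (T2). If all $\eta_r=0$, then

$$\|x\|\le3|\xi|+\tfrac{16}3\Big(\sum_r d_r^2\Big)^{1/2}\le9\|x-Tx\|.$$

Finally, the linear projection $x\mapsto(\xi,y_r)$ carries the iteration for $T$ to the iteration for the block $(E_r,q_rV_r,I_r)$. Thus, for infinitely many $r$, some term of the iteration has $r$th component of norm greater than $c$. The sequence is not relatively compact, so it diverges. ∎

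We next give a block of defect $0$. It moves points along the legs of a star, and it sends the mean of many legs back to the first leg with almost no loss of length.

EXAMPLE 5. For $L\ge2$, let $H_L=\mathbb R^{L+1}$ with basis $e_0,\dots,e_L$. For $1\le j\le L$ put

$$v_j=e_0+e_j,\qquad\phi_j(y)=2y(j)-y(0),$$

and give $H_L$ the norm

$$\|y\|=\max\Big\{\|y\|_2/\sqrt2,\ \max_j|\phi_j(y)|\Big\}.$$

Then $\|y\|_2/\sqrt2\le\|y\|\le\sqrt5\|y\|_2$. Moreover $\|v_j\|=\phi_j(v_j)=1$, and $\phi_i(v_j)=-1$ for $i\ne j$. Define

$$h_0(s,y)=s-\max_i\phi_i(y),\qquad
h_j(s,y)=\min\Big\{\phi_j(y)-s,\ \min_{i\ne j}\frac{\phi_j(y)-\phi_i(y)}2\Big\}.$$

The functions $h_0,\dots,h_L$ are $1$-Lipschitz on $\mathbb R\oplus_1H_L$, and $h_i+h_j\le0$ for $i\ne j$. So at most one of them is positive at each point. Set

$$V=\sum_{j=0}^{L-1}h_j^+v_{j+1}.$$

If $h_i(x)>0$ and $h_j(x')>0$ with $i\ne j$, then

$$\|Vx-Vx'\|\le h_i(x)+h_j(x')\le h_i(x)-h_i(x')\le\|x-x'\|.$$

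In all other cases at most one summand is involved. Thus $V$ is nonexpansive.

For $s\ge0$ we have $W(sv_j)=sv_{j+1}$ if $j<L$, and $W(sv_L)=0$. Hence $\|Wy\|\le\|Wy-W^2y\|\le\|y-Wy\|$, and (3) holds with $\eta=0$. We also record that

$$\max_i\phi_i(v_1+\dots+v_n)=\phi_1(v_1+\dots+v_n)=2-n\qquad(1\le n\le L).\tag{5}$$

Let $X_2,C_2$ be the space and ball given by Lemma 4 for $\mathcal E=\{H_L:L\ge2\}$. Then $X_2$ is isomorphic to $\ell_2$. Let $X_\infty,C_\infty$ be those given for $\mathcal E=\{\ell_\infty^d:d\ge1\}$. In either space, $u$ is the point from Lemma 4.

THEOREM 6. Let $t_n\in(0,1)$ and $t_n\to0$.

(a) If $nt_n\to0$, then (2) converges to the fixed point for every Banach space, every tame mapping and every contraction $f$.

(b) Otherwise there is a tame $T:C_2\to C_2$, with $\|x\|\le9\|x-Tx\|$ on $C_2$, for which (2) with $f\equiv u$ diverges.

PROOF. (a) For $z\in C$ put $d=\max_{k\le n}\|z-T^kz\|$. Then $\|T^iz-T^kz\|\le d$ for $i,k\le n$, so $\|T_nz-T^kz\|\le nd/(n+1)$. It follows that $d\le(n+1)\|z-T_nz\|$. Hence

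$$\|z_n-Tz_n\|\le(n+1)t_n\operatorname{diam}C\to0,$$

and (T2) applies.

(b) Choose $\kappa>0$ with $nt_n\ge\kappa$ for infinitely many $n$. Given $\varepsilon\in(0,1)$, take such an $n\ge4$ with $t=t_n<\varepsilon/3$. For any block, the first coordinate of $z_n$ is

$$\xi=\frac{(n+1)t}{n+t}\in[t,2t].$$

Use Example 5 with $L=n$ and $I=(\xi/2,3\xi/2)$, so that $g(\xi)\ge t/2$. The output at time $n$ is the unique solution of

$$(n+t)y=(1-t)\sum_{j=1}^nW^{j-1}V(g(\xi),y).$$

For $y=\theta(v_1+\dots+v_n)$ with $\theta\ge0$, (5) gives $V(g(\xi),y)=(g(\xi)+(n-2)\theta)v_1$. So the solution has this form, with

$$\theta=\frac{(1-t)g(\xi)}{2+(n-1)t}.$$

Therefore

$$\|y\|\ge(n-2)\theta\ge\frac{nt}{8(2+nt)}\ge\frac{\kappa}{8(2+\kappa)}.$$

Now apply Lemma 4. ∎

We turn to (1). From here through Theorem 9 we assume (i), (ii), and only the following part of (iii):

(iii′) $\limsup\beta_n<1$.

Fix $b\in(0,1)$ and $n_1$ such that $\gamma_n(n-2)/(n+1)\ge b$ for $n\ge n_1$. Put

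$$\beta_n'=\beta_n+\frac{\gamma_n}{n+1},\qquad\gamma_n'=\frac{n\gamma_n}{n+1}.$$

For a block, iteration (1) reads

$$\xi_{n+1}=\alpha_n+\beta_n'\xi_n,\qquad\xi_0=1,\tag{6}$$

$$y_{n+1}=\beta_n'y_n+\frac{\gamma_n}{n+1}\sum_{j=1}^nW^{j-1}V(g_n,y_n),\qquad y_0=0,\tag{7}$$

where $g_n=g(\xi_n)$. The numbers $\xi_n$ do not depend on the block. They are positive, tend to $0$, and satisfy $\xi_1=1$.

For constant $f$, two solutions of (1) satisfy $\|x_n-x_n'\|\le\|x_0-x_0'\|\prod_{i<n}(1-\alpha_i)\to0$. Thus divergence from one starting point implies divergence from all.

THEOREM 7. Assume (i), (ii), (iii′) and

$$\limsup_{N\to\infty}\sum_{n=N}^{2N}\alpha_n>0.\tag{8}$$

Then there is a tame $T:C_2\to C_2$, with $\|x\|\le9\|x-Tx\|$ on $C_2$, for which (1) with $f\equiv u$ diverges from every starting point.

PROOF. Choose $\kappa\in(0,1/2)$ smaller than the limit superior in (8), and let $\varepsilon\in(0,1)$. Take a large $N\ge n_1$ such that $\sum_{n=N}^{2N}\alpha_n\ge\kappa$ and $\xi_n<\varepsilon/2$ for $n\ge N$. Let $N'\le2N$ be the first index with $\sum_{n=N}^{N'}\alpha_n\ge\kappa$. Use Example 5 with

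$$L=N'+2,\qquad I=\Big(\tfrac12\min_{n\le N'+1}\xi_n,\ \varepsilon\Big).$$

Then $g_n\ge\xi_n/2\ge\alpha_{n-1}/2$ for $N<n\le N'+1$.

We have $g_0=g_1=0$ and $y_2=0$. Put $p_n=-\phi_1(y_n)$. Induction using (5) and (7) shows, for $2\le n<L$, that $p_n=-\max_i\phi_i(y_n)\ge0$, that $V(g_n,y_n)=(g_n+p_n)v_1$, and that

$$p_{n+1}=\Big(1-\alpha_n-\frac{2\gamma_n}{n+1}\Big)p_n+\gamma_n\frac{n-2}{n+1}g_n.$$

If $N$ is large, the numbers $\alpha_n+2\gamma_n/(n+1)$ with $N<n\le N'+1$ are at most $1/2$ and have sum at most $3$. Consequently $\|y_L\|\ge p_L\ge e^{-6}b\kappa/2$. Lemma 4 completes the proof. ∎

Condition (8) holds if $\alpha_n\ge c/n$ for large $n$, in particular for the parameters of [19, Example 8]. However, the star loses a fraction of order $1/n$ at each step, which is too much when, for instance, $\alpha_n=1/(n\log n)$. To cover all parameters we need a block with no loss.

Put $F_0=\{0\}$ and $F_{k+1}=\mathcal F(\mathbb R\oplus_1F_k)$. By Lemma 2, an isometric inclusion $M\subset M'$ induces an isometric inclusion $\mathcal F(M)\subset\mathcal F(M')$. Hence the $F_k$ form an increasing sequence of normed spaces. Let $F$ be their union. The mappings $\iota$ combine to give a mapping $V:\mathbb R\oplus_1F\to F$ with $V0=0$ and

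$$\|\mathbb EVR-\mathbb EVR'\|=\min\mathbb E\|R-R'\|\tag{9}$$

for finitely valued $R,R'$. In particular, $Sx=(0,Vx)$ is an isometry of $\mathbb R\oplus_1F$ into itself that fixes $0$.

LEMMA 8. There is a constant $A$, depending only on the parameters, such that the following holds for all sufficiently large $n_0$. Suppose $0\le g_n\le\xi_n$ for all $n$, and $g_n=0$ for $n<n_0$. Define $y_n\in F$ by (7), using the mapping $V$ just constructed, and put $a_n=(g_n,y_n)$. Then, for all $n$,

$$\|y_{n+1}\|=\beta_n'\|y_n\|+\gamma_n'\|a_n\|,\tag{10}$$

$$\|a_n-Sa_n\|\ge2\|a_n\|-An_0^{-1/10}.\tag{11}$$

PROOF. By (7), $y_n$ is a convex combination of $V0=0$ and the points $VS^{j-1}a_l$, $1\le j\le l<n$. Thus (9) with $R'=0$ gives (10).

To prove (11), take $n_0>n_1$. Constants implicit in $\lesssim$ and $\gtrsim$ depend only on the parameters.

*Step 1: random moves.* Put $\lambda_n=\gamma_n'/(1-\alpha_n)$, with $\lambda_n=0$ if $\alpha_n=1$. Then $\beta_n'=(1-\alpha_n)(1-\lambda_n)$, and $\lambda_n\ge b$ for $n\ge n_1$.

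A particle at position $n\ge1$ makes a *move* as follows. It chooses a new position $l$ and a label $j$ with probability

$$\frac{\lambda_l}{l}\prod_{l<i<n}(1-\lambda_i)\qquad(1\le j\le l<n),$$

and chooses $(l,j)=(0,0)$ with the remaining probability. If $l\ge1$, it then survives with probability $\prod_{l\le i<n}(1-\alpha_i)$. In all other cases it dies. Note that $l$ and $j$ are defined even when it dies.

Let $R=S^{j-1}a_l$ if the particle survives, and $R=0$ otherwise. Expanding (6) and (7) gives

$$y_n=\mathbb EVR,\qquad\mathbb P(\text{death})=\xi_n.$$

We also have

$$\mathbb P(n-l>k)\lesssim(1-b)^k.\tag{12}$$

Set $\sigma_0=\tau_0=0$ and, for $n\ge1$,

$$\sigma_n=1+\sum_{1\le i<n}\lambda_i,\qquad\tau_n=\sum_{1\le i<n}\lambda_i\frac{i+1}2.$$

Induction on $n$ shows that a move from $n$ satisfies

$$\mathbb E\sigma_l=\sigma_n-1,\qquad\mathbb E(\tau_l+j)=\tau_n.\tag{13}$$

Moreover $|\sigma_l-\sigma_n|\le n-l$ and $|\tau_l+j-\tau_n|\le n(n-l)$.

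*Step 2: two particles.* For $h\in\mathbb Z$ put

$$D(n,m,h)=\|a_n\|+\|a_m\|-\|S^{h^+}a_n-S^{h^-}a_m\|.$$

This vanishes if $n<n_0$ or $m<n_0$, since $a_i=0$ for $i<n_0$. We must bound $D(N,N,1)$ for $N\ge n_0$.

Start a Markov chain at $(N,N,1)$. In state $(n,m,h)$ the two particles are at $n$ and $m$, and the next step is as follows.

- If $h>0$, the second particle moves, giving $(n,l,h-j)$.
- If $h<0$, the first particle moves, giving $(l,m,h+j)$.
- If $h=0$, both move, giving $(l,l',j-j')$. Their results $R,R'$ are coupled optimally in (9), and the two moves are chosen conditionally independently given these results.

Call steps of the first two kinds *single* and those of the third kind *joint*. The chain ends when a particle dies or falls below $n_0$. Since $n+m$ decreases, it ends after boundedly many steps. Throughout, $-m\le h\le n$.

If $h>0$, then (9) gives

$$\|S^ha_n-a_m\|=g_m+\mathbb E\|S^{h-1}a_n-R\|,\qquad\|a_m\|=g_m+\mathbb E\|R\|.$$

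So $D$ before a single step equals the expectation of $D$ after it, where a death is given the value $0$. For a joint step we have $\|a_n-a_m\|=|g_n-g_m|+\mathbb E\|R-R'\|$, so the same identity holds with the additional term $2\min\{g_n,g_m\}$. Therefore

$$D(N,N,1)=2\,\mathbb E\sum_{\text{joint steps}}\min\{g_n,g_m\}.$$

A *run* is a maximal sequence of consecutive joint steps. It is *opened at $l$* by the particle whose preceding single move, to position $l$, made $h=0$. At each joint step this particle dies with conditional probability at least $\min\{g_n,g_m\}$, because $g_i\le\xi_i$. A death ends the chain. Hence

$$D(N,N,1)\le2\,\mathbb P(\text{a particle dies during a run that it opened}).\tag{14}$$

Put

$$G=\sigma_n-\sigma_m,\qquad Z=\tau_n-\tau_m+h.$$

By (12) and (13), the increment of $Z$ at every step has conditional mean $0$ and conditional variance $\lesssim(n+m)^2$. At a joint step, the increment of $G$ has conditional mean $0$ and conditional variance $\lesssim1$. Before the chain ends, $b|n-m|\le|G|\le|n-m|$.

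The event in (14) lies in the union of the following three events.

- $\Omega_1$: a particle opens a run at some $l$ and dies within its next $l^{7/10}$ moves.
- $\Omega_2$: a run opened at some $l$ begins with $|G|\ge l^{2/5}$ and has more than $l^{7/10}$ steps.
- $\Omega_3$: a run opened at some $l$ begins with $|G|<l^{2/5}$.

*Step 3: the event $\Omega_1$.* Conditionally on the past of the chain, every move has the law of Step 1. Thus each particle, continued after the chain ends, has the law of a lone particle started at $N$.

Let $\pi_l$ be the probability that the lone particle visits $l$ alive. Let $\chi_l$ be the probability that a particle started at $l$ dies within $l^{7/10}$ moves. Given that a single move reaches $l$ alive, its label is uniform on $\{1,\dots,l\}$. So a given particle opens a run at $l$ with probability at most $\pi_l/l$, and

$$\mathbb P(\Omega_1)\le2\sum_{l\ge n_0}\frac{\pi_l\chi_l}{l}.$$

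List the positions from which the lone particle moves as $l_1<l_2<\cdots$. It dies at the $k$th move after reaching $l_k$. The last sum therefore equals

$$\mathbb E\sum_k\frac1{l_k}\mathbf 1\{l_k\ge\max(n_0,k^{10/7})\}\le\sum_{k\ge1}\frac1{\max(n_0,k^{10/7})}\lesssim n_0^{-3/10}.$$

*Step 4: the event $\Omega_2$.* Condition on the opening of a run at $l$ with $|G|\ge l^{2/5}$. By Doob's inequality, the probability that $|G|$ falls below $l^{2/5}/2$ within the first $\lfloor l^{7/10}\rfloor$ steps of the run is $\lesssim l^{7/10-4/5}=l^{-1/10}$.

Until then, the positions are $m$ and $m+d$, with $m\le l$ and $d\ge l^{2/5}/2$. The upper particle chooses position $m+d-1$ and a label at least $m$ with probability at least $bd/(l+d)\gtrsim l^{-3/5}$. The lower particle's label is less than $m$, so this choice ends the run, whatever the coupling. The probability of avoiding such a choice for $\lfloor l^{7/10}\rfloor$ steps is at most $\exp(-cl^{1/10})$ for some $c>0$.

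A given particle opens a run at $l$ with probability at most $1/l$. Hence

$$\mathbb P(\Omega_2)\lesssim\sum_{l\ge n_0}l^{-11/10}\lesssim n_0^{-1/10}.$$

*Step 5: the event $\Omega_3$.* Call a move from $m$ *long* if $m-l>m^{2/5}$. Each particle moves from each position at most once. By (12), the probability that a long move occurs is $\lesssim n_0^{-1/10}$.

Call a single step *critical* if it starts with $|G|\le2(n+m)^{2/5}$. If $\Omega_3$ occurs without a long move, then a critical step opens a run. For large $n_0$, the positions at a critical step differ by a factor of at most $2$. So such a step opens a run by a move that is not long with conditional probability at most $6/(n+m)$.

Fix $K\ge n_0$ and consider the steps that start with $K\le n+m<2K$. They are consecutive, and there are at most $K$ of them. At a critical one,

$$|Z|\le2K(|G|+1)\le w:=8K^{7/5}.$$

We count the critical steps by a discrete form of Tanaka's formula. The function $\psi(z)=\sqrt{w^2+z^2}$ is convex and $1$-Lipschitz, and $\psi''\gtrsim1/w$ on $[-2w,2w]$. By Jensen's inequality, every increment of $\psi(Z)$ has nonnegative conditional mean.

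At a critical step, the moving particle chooses the adjacent position with probability at least $b$. Given this, the increment $\Delta Z$ is uniform on $\gtrsim K$ points with spacing $1$, all of modulus at most $2K$. The remainder

$$\psi(Z+\Delta Z)-\psi(Z)-\psi'(Z)\Delta Z$$

is always nonnegative, and on this event it is $\gtrsim(\Delta Z)^2/w$. So at a critical step the conditional mean increment of $\psi(Z)$ is $\gtrsim K^2/w\gtrsim K^{3/5}$.

On the other hand, the expected total increment of $\psi(Z)$ over the steps under consideration is at most $\mathbb E|\sum\Delta Z|\lesssim K^{3/2}$, by orthogonality of martingale increments. The expected number of critical steps among them is therefore $\lesssim K^{9/10}$. Summing over $K=2^in_0$ gives

$$\mathbb P(\Omega_3)\lesssim n_0^{-1/10}+\sum_{i\ge0}(2^in_0)^{-1/10}\lesssim n_0^{-1/10}.$$

Together with (14), the three estimates prove (11). ∎

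THEOREM 9. The space $X_\infty$ is reflexive and locally uniformly convex, and its norm is Fréchet differentiable away from $0$. For every choice of parameters satisfying (i), (ii) and (iii′), there is a tame $T:C_\infty\to C_\infty$ for which (1) with $f\equiv u$ diverges from every starting point. In particular, $T$ has property (A), but $\|x_n-Tx_n\|$ does not tend to $0$.

PROOF. By Lemma 4 it suffices, given $\varepsilon\in(0,1)$, to construct a block in some $\ell_\infty^d$ with $I\subset(0,\varepsilon)$, defect at most $\varepsilon$, and an output of norm greater than $1/2$. The last assertion then follows from (T1) and (T2).

Choose $n_0$ as in Lemma 8 with $An_0^{-1/10}\le\varepsilon$, and put

$$\varepsilon'=\min\{\varepsilon,1/4,\xi_0,\dots,\xi_{n_0-1}\}.$$

Choose $N_1$ with $\xi_n<\varepsilon'/2$ for $n\ge N_1$. By (ii), choose $N>N_1$ with $\prod_{N_1\le n<N}(1-\alpha_n)\le1/8$. Set

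$$I=\big(\varepsilon'/(2N),\ \varepsilon'\big),\qquad g_n=g(\xi_n).$$

Then Lemma 8 applies, and $\xi_n-g_n\le1/(8N)$ for $n\ge N_1$. By (6) and (10), the numbers $\mu_n=1-\xi_n-\|y_n\|\le1$ satisfy

$$\mu_{n+1}=(1-\alpha_n)\mu_n+\gamma_n'(\xi_n-g_n).$$

Hence $\mu_N\le1/4$. As $\xi_N<1/8$, we get $\|y_N\|>1/2$.

We now pass to finite dimension. Let

$$P_k=\{S^ja_n:0\le n\le N,\ 0\le j\le k\}.$$

This finite set contains $a_0=0$. By choosing finitely many norming functionals, we obtain a linear mapping $F\to E=\ell_\infty^d$ that preserves all distances between second components of points of $P_{N+1}$. Identify these points with their images in $\mathbb R\oplus_1E$. By Lemma 3, the restriction of $V$ to $P_N$ extends to a nonexpansive mapping $\widetilde V:\mathbb R\oplus_1E\to E$.

Put

$$\rho(x)=\max_{a\in P_N}(\|a\|-\|x-a\|)^+.$$

This function is $1$-Lipschitz and satisfies $\rho(x)\le\|x\|$, with equality on $P_N$. Obtain $\widehat Vx$ by truncating every coordinate of $\widetilde Vx$ to $[-\rho(x),\rho(x)]$. Each coordinate of $\widehat V$ is the median of three $1$-Lipschitz functions, so $\widehat V$ is nonexpansive. It agrees with $V$ on $P_N$. Thus the block $(E,\widehat V,I)$ has output $y_N$ at time $N$.

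It remains to bound its defect. Let $x=(0,y)$ and $\delta=\|y-\widehat Vx\|$. Then

$$\|y\|\le\delta+\rho(x).\tag{15}$$

We may assume $\rho(x)>0$, and choose $a\in P_N$ with $\rho(x)=\|a\|-\|x-a\|$. Since $\|\widetilde Vx\|\le\|y\|$, the truncation moves $\widetilde Vx$ by at most $\|y\|-\rho(x)\le\delta$. Hence $\|y-\widetilde Vx\|\le2\delta$.

Because $S$ is an isometry fixing $0$, inequality (11) holds for $a$ in place of $a_n$. Therefore

$$2\|a\|-\varepsilon\le\|a-Sa\|\le\|a-x\|+\|y-\widetilde Vx\|+\|\widetilde Vx-\widetilde Va\|\le2\|a-x\|+2\delta.$$

So $\rho(x)\le\delta+\varepsilon/2$, and (15) gives $\|y\|\le2\delta+\varepsilon$, as required. ∎

REMARK 10. Under (i)–(iii), the norm in Theorem 9 can be neither uniformly convex nor uniformly Gâteaux differentiable. In every Banach space, $\|x_n-T_nx_n\|\to0$ by [19, Lemma 7]. In a uniformly convex space, Bruck's theorem then gives $\|x_n-Tx_n\|\to0$, and (T2) gives convergence.

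For the second case we do not rely on [19, Theorem 9]. Its proof deduces $\lim_n\|T_mx_n-T_nx_n\|=0$ from $\|x_n-T_nx_n\|\to0$ without using the geometry of the space. For $m=1$ this would give $\|x_n-Tx_n\|\to0$, so our examples show that this deduction is not valid.

Here is a direct argument for tame mappings. Translate so that $p=0$, and put $v=sf(0)$ with $0<s<1$. Since

$$\|T^{j+k}x_n\|\le\|T^jx_n-v\|+\|T^kv\|$$

and $T^kv\to0$, we have

$$\limsup_n\frac1{n+1}\sum_{j=0}^n\big(\|T^jx_n\|^2-\|T^jx_n-v\|^2\big)\le0.$$

Uniform Gâteaux differentiability gives $\|a+v\|^2+\|a-v\|^2\le2\|a\|^2+o(s)$ uniformly for $a\in C$. Average this over $a=T^jx_n$, and use convexity, $\|T^jx_n\|\le\|x_n\|$ and $\|x_n-T_nx_n\|\to0$. We obtain

$$\limsup_n\big(\|x_n+v\|^2-\|x_n\|^2\big)\le o(s).$$

Thus $\limsup_n\langle f(0),Jx_n\rangle\le0$, where $J$ is the normalized duality mapping. This is inequality (7) of [19], and the final part of the proof there gives $x_n\to0$.

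REMARK 11. The spaces in Theorems 7 and 9 are independent of the parameters, but the mapping cannot be. Given a tame $T$ with $p=0$ and $f\equiv u$, take $\beta_n=1/2$. Let $\alpha_n\le1/2$ decrease to $0$ so slowly that $\alpha_n\ge1/(n+2)$ and $\|T_n(2\alpha_nu)\|=o(\alpha_n)$. Then $d_n=\|x_n-2\alpha_nu\|$ satisfies

$$d_{n+1}\le(1-\alpha_n)d_n+o(\alpha_n)+2(\alpha_n-\alpha_{n+1})\|u\|,$$

so $x_n\to0$ by [19, Lemma 2].

When (8) fails, we do not know whether the space in Theorem 9 can be taken isomorphic to $\ell_2$, or whether the mapping can satisfy a linear error bound.

## References

[1] J.-B. Baillon and R. E. Bruck, Optimal rates of asymptotic regularity for averaged nonexpansive mappings, in: Fixed Point Theory and Applications, World Scientific, 1992, 27–66.

[2] H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

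[3] M. Bravo, T. Champion and R. Cominetti, Universal bounds for fixed point iterations via optimal transport metrics, Appl. Set-Valued Anal. Optim., 4(2022), 293–310.

[4] M. Bravo and R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math., 227(2018), 163–188.

[5] F. van Breugel and J. Worrell, A behavioural pseudometric for probabilistic transition systems, Theoret. Comput. Sci., 331(2005), 115–142.

[6] R. E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math., 38(1981), 304–314.

[7] R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math., 199(2014), 757–772.

[8] F. S. De Blasi and J. Myjak, Sur la porosité de l'ensemble des contractions sans point fixe, C. R. Acad. Sci. Paris Sér. I Math., 308(1989), 51–54.

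[9] S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc., 59(1976), 65–71.

[10] W. A. Kirk, On successive approximations for nonexpansive mappings in Banach spaces, Glasgow Math. J., 12(1971), 6–9.

[11] A. R. Lovaglia, Locally uniformly convex Banach spaces, Trans. Amer. Math. Soc., 78(1955), 225–238.

[12] E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc., 40(1934), 837–842.

[13] T. Shimizu and W. Takahashi, Strong convergence to common fixed points of families of nonexpansive mappings, J. Math. Anal. Appl., 211(1997), 71–83.

[14] Y. S. Song and R. D. Chen, Viscosity approximative methods to Cesàro means for non-expansive mappings, Appl. Math. Comput., 186(2007), 1120–1128.

[15] T. Suzuki, An example for a one-parameter nonexpansive semigroup, Abstr. Appl. Anal., 2005(2005), 173–183.

[16] T. Suzuki, Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces, Fixed Point Theory Appl., 2005(2005), 103–123.

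[17] N. Weaver, Lipschitz Algebras, 2nd ed., World Scientific, 2018.

[18] H. K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc., 66(2002), 240–256.

[19] Y. S. Yang, J. J. Li and Y. A. Cui, Strong convergence theorems of Cesàro mean iterations of nonexpansive mappings, Appl. Math. E-Notes, 9(2009), 266–273.
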